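# The Cost of Predicting Block-Coordinate Performance

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether simultaneous (Jacobi, JC) or sequential (Gauss–Seidel, GS) block updates reach the lower loss depends on the objective and on the iteration budget. Zhu et al. (2026) express the loss gap after $K$ iterations with learning rate $\eta$ through cross-block curvature, up to an error $O(K\eta^3)$. Their formula, however, is evaluated along both completed trajectories. We determine how cheaply the winner can be predicted. Suppose there are $N$ blocks, $\eta K$ is fixed, and the two losses differ by at least $\varepsilon\eta$. Deterministic prediction then takes $\Theta(N\min\{1/\varepsilon,K\})$ gradient queries, so accuracy $O(K\eta^3)$ costs as much as running GS. Randomized prediction takes $\Theta(\min\{1/\varepsilon,\,N^{1/3}\varepsilon^{-2/3}\})$ queries when $\log^2N/K\lesssim\varepsilon\lesssim1/\log^2N$. We also find both complexities, at every small margin, for every fixed partially sequential scheme and oracles of any order. The lower bounds hold for strongly convex losses with condition number at most $3$. The matching predictors do not need convexity.

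## 1 Introduction

Many learning problems come with parameters divided into blocks, such as the layers of a network or the two factors of a low-rank adapter. JC updates all blocks from one gradient. GS re-evaluates the gradient after each block, so a direct implementation makes $N$ evaluations per iteration. Neither method always reaches the lower loss, and one would like to know in advance whether GS will repay its cost.

Zhu et al. (2026) call this problem *iteration selection*. They show that cross-block curvature governs the one-step difference. Their Theorem 3 propagates it to a signed estimate of the gap after $K$ iterations, with error $O(K\eta^3)$ when $\eta K$ is bounded. The estimate uses derivatives at every iterate of both methods. By the time these are available, the two losses can be compared directly. This raises the question: *how much of the work of running the two methods is needed to predict the winner?*

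Existing theory does not answer it. Convergence rates compare worst cases and do not rank two methods on a given instance. Complexity bounds for differential equations and trace estimation each address one part of the difficulty. Here the curvature has to be resolved along the trajectory and across the blocks at the same time.

We treat iteration selection as an oracle problem and prove matching upper and lower bounds. Write $\varepsilon\eta$ for the smallest gap that must be classified correctly.

- **Deterministic prediction** takes $\Theta(N\min\{1/\varepsilon,K\})$ gradient queries (Theorem 1). No deterministic formula has an $O(K\eta^3)$ remainder and costs $o(NK)$.
- **Randomized prediction** takes $\Theta(\min\{1/\varepsilon,N^{1/3}\varepsilon^{-2/3}\})$ queries (Theorem 2). Up to powers of $\log N$, the cost of accuracy $K\eta^3$ falls from $NK$ to $\min\{N,K\}^{1/3}K^{2/3}$, and no further.
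- **For every fixed nonempty delay pattern**, the complexities are $\Theta(\min\{1/\varepsilon,K\})$ and $\Theta(\min\{\varepsilon^{-2/3},K\})$, even if a query returns all derivatives (Theorem 3). With a small constant fraction of the cost of the runs, the remainder $K\eta^3\asymp\eta^2$ can be improved to order $\eta^{5/2}$, but only by randomization.

## 2 Related Work

**Block-coordinate methods.** Worst-case rates for cyclic updates are studied by Beck and Tetruashvili (2013) and Sun and Ye (2021). The logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970) enters such analyses in Oswald (1994) and Sun and Hong (2015). Rosca et al. (2021) compare simultaneous and alternating updates in games by backward error analysis. The closest work is Zhu et al. (2026), from which we take the problem, the regularity conditions and the notion of a delay pattern. It gives neither a lower bound nor a predictor cheaper than the two runs.

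**Integration and initial value problems.** With $n$ samples of a Lipschitz integrand, the optimal errors are $n^{-1}$ deterministically and $n^{-3/2}$ with randomization (Bakhvalov, 1959). The same rates hold for Lipschitz differential equations (Heinrich and Milla, 2008; Kruse and Wu, 2017). From this literature we borrow disjoint bump functions, the randomized Runge–Kutta step and multilevel sampling (Heinrich, 2001). A randomized solver that treats a GS sweep as a black box pays $N$ queries per step. Theorem 2 reduces that factor to at most $N^{1/3}$.

**Trace estimation.** Meyer et al. (2021) accelerate the estimator of Hutchinson (1989) by treating dominant directions exactly. Dharangutte and Musco (2021), Woodruff et al. (2022) and Gokhale et al. (2026) track the traces of slowly varying matrices, and Matti et al. (2025) treat parameter-dependent ones. Woodruff et al. use a binary tree of differences and prove lower bounds with Gaussian matrices; both ideas reappear below. We also use the persistence of rotational invariance under adaptive queries (Simchowitz et al., 2018). The works on varying matrices estimate each trace separately. We need one signed sum, in which errors can cancel, and this calls for a different lower bound.

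The known lower bounds for integration and for a single trace correspond to $\varepsilon^{-2/3}$ and $\min\{N,1/\varepsilon\}$ queries. Our bound $N^{1/3}\varepsilon^{-2/3}$ exceeds both when $1\ll N\ll1/\varepsilon$. To our knowledge, no query lower bound for iteration selection was known before.

## 3 Preliminaries

### 3.1 Block-Gradient Updates

Let $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^d$ have $N\ge2$ blocks of arbitrary positive dimensions, and put $\Lambda=\lceil\log_2N\rceil$. Norms are Euclidean or spectral. The coordinate projection onto the blocks in a set $I$ is $P_I$, and $P_{<i}$ projects onto blocks $1,\dots,i-1$. The strictly lower block-triangular part of a matrix $H$ is $\operatorname{tril}H$.

**Assumption 1.** The loss $\mathcal L:\mathbb R^d\to\mathbb R$ is $C^3$, with $\|\nabla\mathcal L(0)\|\le G$, $\|\nabla^2\mathcal L\|\le L$, and a $\rho$-Lipschitz Hessian. All methods start at $0$, and $\eta=T/K$.

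These are the conditions of Zhu et al., with the Hessian bounds imposed globally because a predictor may query anywhere. The gradient is then bounded on every ball. The positive numbers $G,L,\rho,T$ are arbitrary but fixed. The constants $c,C>0$, and those in $O$, $\Omega$, $\Theta$ and $\asymp$, depend only on them. A subscript $N$ marks additional dependence on $N$.

**Definition 1 (Updates).** A delay pattern $\mathcal S$ lists the pairs $(i,j)$ for which block $i$ reads the new value of block $j$. For acyclic $\mathcal S$, put $\mathcal S(i)=\{j:(i,j)\in\mathcal S\}$ and define recursively
$$\tilde g_i(\theta)=\nabla_i\mathcal L\big(\theta-\eta P_{\mathcal S(i)}\tilde g(\theta)\big).$$
JC iterates $x_{k+1}=x_k-\eta\nabla\mathcal L(x_k)$, and scheme $\mathcal S$ iterates $y_{k+1}=y_k-\eta\tilde g(y_k)$. The loss gap and its normalization are
$$\Delta\mathcal L^K=\mathcal L(y_K)-\mathcal L(x_K),\qquad Y=\Delta\mathcal L^K/\eta .$$
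Unless stated otherwise, the scheme is GS, with $\mathcal S=\{(i,j):i>j\}$.

The effect of fresh values on the gradient of a function $f$ is the vector with blocks
$$\Gamma^f(\theta,\delta)_i=\nabla_if(\theta+P_{<i}\delta)-\nabla_if(\theta).$$

**Lemma 1 (Dyadic Decomposition).** Suppose $\|\nabla^2f\|\le L'$ and $\nabla^2f$ is $\rho'$-Lipschitz. Then $\Gamma^f=\sum_{\ell=0}^{\Lambda-1}\Gamma^f_\ell$, where $\Gamma^f_\ell$ can be computed from $2^{\ell+1}$ gradients and
$$\|\Gamma_\ell^f(\theta,\delta)\|\le L'\|\delta\|,$$
$$\|\Gamma_\ell^f(\theta,\delta)-\Gamma_\ell^f(\theta',\delta')\|\le L'\|\delta-\delta'\|+\rho'\|\delta\|\big(\|\theta-\theta'\|+\|\delta-\delta'\|\big).$$
Moreover, $\|\operatorname{tril}H\|\le\Lambda\|H\|$ for every $H$, and
$$\|\Gamma^f(\theta,\delta)-\operatorname{tril}(\nabla^2f(\theta))\delta\|\le\Lambda\rho'\|\delta\|^2 .$$

This is the classical Rademacher–Menshov decomposition applied to one sweep. It keeps the remainders below polylogarithmic in $N$. Appendix A.1 contains the proof.

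### 3.2 Iteration Selection as an Oracle Problem

**Definition 2 (Predictor).** A predictor knows everything except $\mathcal L$. It adaptively chooses points $\theta$ and receives $(\mathcal L(\theta),\nabla\mathcal L(\theta))$. It has *margin* $\varepsilon$ if it outputs $\operatorname{sign}Y$ for every loss satisfying Assumption 1 and $|Y|\ge\varepsilon$. A randomized predictor must succeed with probability at least $2/3$ on each such loss. The least worst-case numbers of queries are $Q_{\rm det}(\varepsilon)$ and $Q_{\rm ran}(\varepsilon)$.

Predictors are Borel measurable, and only queries are counted. Running both methods gives $Y$ exactly with $O(NK)$ queries.

**Remark 1 (Sign and magnitude).** An estimate of $Y$ with error below $\varepsilon$ gives a predictor with margin $\varepsilon$, and all our predictors are of this kind. The theorems therefore also give the complexity of estimating the gap.

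## 4 The Main Theorems

This section presents the results and the constructions behind them. Appendices A–D hold the proofs.

### 4.1 Main Results

**Theorem 1 (Deterministic Prediction).** If $K\ge C\Lambda^2$ and $0<\varepsilon\le c$, then
$$\boxed{Q_{\rm det}(\varepsilon)=\Theta\big(N\min\{1/\varepsilon,\,K\}\big).}$$

**Theorem 2 (Randomized Prediction).** If $C\Lambda^2/K\le\varepsilon\le c/\Lambda^2$, then
$$\boxed{Q_{\rm ran}(\varepsilon)=\Theta\big(\min\{1/\varepsilon,\;N^{1/3}\varepsilon^{-2/3}\}\big).}$$

The deterministic cost is linear in the number of blocks. The randomized cost grows with its cube root and levels off at $N\asymp1/\varepsilon$. Throughout the range of Theorem 2, the winner can be found with $O(K)$ queries, the cost of running JC alone.

**Theorem 3 (General Delay Patterns).** Let $\mathcal S$ be nonempty and acyclic. If $K\ge C$ and $0<\varepsilon\le c$, then
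$$Q_{\rm det}(\varepsilon)=\Theta_N\big(\min\{1/\varepsilon,K\}\big),\qquad Q_{\rm ran}(\varepsilon)=\Theta_N\big(\min\{\varepsilon^{-2/3},K\}\big).$$
The same holds if a query returns the derivatives of all orders that exist at the query point.

In all three theorems, the lower bounds hold for $C^\infty$ losses with $\frac L4I\preceq\nabla^2\mathcal L\preceq\frac{3L}4I$. Since $K\eta^3=T\eta^2$, Remark 1 gives the following.

**Corollary 1 (The Cost of the Cumulative Remainder).**

- For $K\ge C\Lambda^2$, estimating $\Delta\mathcal L^K$ deterministically with error $O(K\eta^3)$ takes $\Theta(NK)$ queries.
- For $K\ge C\Lambda^4$, a randomized estimator attains error $O(\Lambda^2K\eta^3)$ with $O(\min\{N,K\}^{1/3}K^{2/3})$ queries. This count is optimal within a factor $O(\Lambda^2)$.
- For a fixed nonempty acyclic pattern and $1\le n\le cK$ queries of any order, the best error is $\Theta_N(\eta/n)$ deterministically and $\Theta_N(\eta/n^{3/2})$ with randomization.

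### 4.2 A Strongly Convex Hard Family

Fix $2\le R\le N$ and $m\ge1$, and let $\Lambda_R=\lceil\log_2R\rceil$. We work in $\mathbb R^R$, taking one coordinate from each of $R$ blocks. The other coordinates enter only the term $\frac\mu2\|\theta\|^2$ below, so they stay at zero. Set
$$\mu=\tfrac L2,\quad e=\tfrac{(1,\dots,1)}{\sqrt R},\quad s_*=\tfrac G\mu\big(1-\exp(-\mu T)\big),\quad r=\tfrac{s_*}{2m},\quad o_j=(2j-1)r\,e .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac34,\infty)$. For symmetric matrices $A_1,\dots,A_m$ with $A_je=0$ and $\|A_j\|\le1$, define
$$\mathcal L(\theta)=\frac\mu2\|\theta\|^2-Ge^\top\theta+\sum_{j=1}^m\psi_j(\theta),\qquad
\psi_j(\theta)=\frac{\kappa r}2\,\chi\Big(\frac{\|\theta-o_j\|^2}{r^2}\Big)(\theta-o_j)^\top A_j(\theta-o_j). \tag{1}$$

**Lemma 2 (Gap of the Hard Family).** For a suitable constant $\kappa>0$, the loss (1) satisfies Assumption 1 and $\frac L4I\preceq\nabla^2\mathcal L\preceq\frac{3L}4I$. If $m\le cK$ and $\Lambda_R^2\le cK$, then
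$$Y=-\frac1{m^2R}\sum_{j=1}^m\omega_j\operatorname{tr}A_j+\sum_{j=1}^m\lambda_j(A_j)+O\Big(\frac{\Lambda_R^2}{mK}\Big). \tag{2}$$
The weights $\omega_j$ lie between two positive constants $\omega_-$ and $\omega_+$. The functionals $\lambda_j$ are linear, with $|\lambda_j(A)|\le C\|A\|/(mK)$. Neither depends on $A_1,\dots,A_m$.

JC moves along the line $\mathbb Re$ and is unaffected by the matrices. GS leaves the line within each sweep, and its loss records their traces. The bumps have disjoint supports, so the answer to a query is determined by at most one product $A_jv$.

This explains the exponents. With a small multiple of $mR$ products, a deterministic predictor leaves traces of order $R$ undetermined, which changes $Y$ by order $1/m$. A randomized predictor leaves independent fluctuations of order $1$ in each trace, which changes $Y$ by order $1/(Rm^{3/2})$. Appendix B proves both claims.

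### 4.3 Predictors That Attain the Bounds

The deterministic predictor evaluates the cheap levels of Lemma 1 often and the expensive levels rarely (Appendix C). The randomized predictor never performs a GS sweep. It starts from the following formula.

**Lemma 3 (Adjoint Formula).** Let $g_k=\nabla\mathcal L(x_k)$ and $H_k=\nabla^2\mathcal L(x_k)$. Define $p_K=g_K$ and $p_k=(I-\eta H_k)p_{k+1}$. If $K\ge C\Lambda^2$, then
$$Y=\eta\sum_{k=0}^{K-1}p_{k+1}^\top(\operatorname{tril}H_k)g_k+O(\Lambda^2\eta).$$

This is the cumulative formula of Zhu et al., rewritten to use only the JC trajectory and with its dependence on $N$ made explicit. Each summand can be estimated without visiting all blocks.

**Lemma 4 (Sampling Cross-Curvature).** Given vectors $p,g$ and an integer $a\ge1$, one can use $2a$ nonadaptive products with $H$ to form an unbiased estimate of $p^\top(\operatorname{tril}H)g$. Its variance is at most $32\|p\|^2\|g\|^2\|H\|^2/a^2$, and it is exact if $a\ge N$.

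Appendix D applies this estimator to increments of the summand on nested time grids.

## 5 Conclusion and Future Work

At the accuracy of the cumulative cross-curvature formula, deterministic iteration selection is as expensive as running GS, even on well-conditioned convex losses. Randomization lowers the cost polynomially in both $N$ and $K$, and we have found the optimal exponents.

Three questions remain. We have not determined the dependence of $Q_{\rm ran}$ on $N$ outside the range of Theorem 2. Our constants, like those of Zhu et al., grow exponentially with $LT$. Finally, bounds on fourth and higher derivatives would exclude the family (1) for large $m$ and may permit cheaper prediction.

## A Auxiliary Bounds and the Coupled Recursion

### A.1 The dyadic decomposition

*Proof of Lemma 1.* Bisect $\{1,\dots,N\}$ repeatedly to obtain a binary tree of depth $\Lambda$. An internal node $v$ has a left interval $I_v$ and a right interval $J_v$. Let $\theta_v=\theta+P_{<\min I_v}\delta$.

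For each $i$, the intervals $I_v$ with $i\in J_v$ partition $\{1,\dots,i-1\}$. Telescoping over them gives
$$\Gamma^f(\theta,\delta)=\sum_vP_{J_v}\big[\nabla f(\theta_v+P_{I_v}\delta)-\nabla f(\theta_v)\big]=\sum_vP_{J_v}\bar H_vP_{I_v}\delta,$$
where $\bar H_v=\int_0^1\nabla^2f(\theta_v+tP_{I_v}\delta)\,dt$. Likewise, $\operatorname{tril}H=\sum_vP_{J_v}HP_{I_v}$.

Let $\Gamma^f_\ell$ collect the at most $2^\ell$ nodes of depth $\ell$. Their intervals are disjoint, so for any matrices $X_v$,
$$\Big\|\sum_{\operatorname{depth}v=\ell}P_{J_v}X_vP_{I_v}\Big\|\le\max_v\|X_v\|.$$
The claims follow by taking $X_v$ to be $\bar H_v$, $\bar H_v-\bar H_v'$, $H$ and $\bar H_v-\nabla^2f(\theta)$, where $\bar H'_v$ corresponds to $(\theta',\delta')$. These have norms at most $L'$, $\rho'(\|\theta-\theta'\|+\|\delta-\delta'\|)$, $\|H\|$ and $\rho'\|\delta\|$, respectively. ∎

### A.2 The coupled recursion

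For any acyclic pattern, put $w_k=(y_k-x_k)/\eta$ and
$$b(\theta)=\frac{\nabla\mathcal L(\theta)-\tilde g(\theta)}\eta,\quad J(x,w)=\frac{\nabla\mathcal L(x+\eta w)-\nabla\mathcal L(x)}\eta,\quad F(x,w)=\frac{\mathcal L(x+\eta w)-\mathcal L(x)}\eta .$$
The update rules give the exact identities
$$w_{k+1}=w_k+\eta\big[b(y_k)-J(x_k,w_k)\big],\qquad Y=F(x_K,w_K). \tag{A.1}$$
Since $J(x,w)=\int_0^1\nabla^2\mathcal L(x+t\eta w)w\,dt$, we have $\|J\|\le L\|w\|$, and $J$ is $\rho\|w\|$-Lipschitz in $x$. By its definition, $J$ is $L$-Lipschitz in $w$. Also $\nabla_xF=J$ and $\nabla_wF=\nabla\mathcal L(x+\eta w)$.

Now consider GS with $K\ge C\Lambda^2$. Put $b_\ell(\theta,v)=-\Gamma_\ell^{\mathcal L}(\theta,-\eta v)/\eta$, so that
$$b(\theta)=\sum_{\ell<\Lambda}b_\ell(\theta,\tilde g(\theta)).$$
Lemma 1 gives $\|b\|\le\Lambda L\|\tilde g\|$. As $\eta\Lambda L\le\frac12$, it follows that $\|\tilde g\|\le2\|\nabla\mathcal L\|$ and $\eta\|b\|\le\|\nabla\mathcal L\|$. Because $\|\nabla\mathcal L(\theta)\|\le G+L\|\theta\|$, both trajectories stay in the ball $\mathcal B$ of radius $(G/L)\exp(2LT)$ about $0$.

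By Lemma 1, each $b_\ell$ is $O(1)$-Lipschitz on sets of constant radius. Hence, on $\mathcal B$,
$$\|\tilde g(\theta)-\tilde g(\theta')\|\le L\|\theta-\theta'\|+C\eta\Lambda\big(\|\theta-\theta'\|+\|\tilde g(\theta)-\tilde g(\theta')\|\big).$$
The last term can be absorbed into the left side. Thus $\tilde g$ is $O(1)$-Lipschitz on $\mathcal B$, and $b$ has size and Lipschitz constant $O(\Lambda)$ there. Grönwall's inequality in (A.1) gives
$$\|w_k\|=O(\Lambda),\qquad\|w_{k+1}-w_k\|=O(\Lambda\eta). \tag{A.2}$$

## B Proofs of the Lower Bounds

### B.1 The gap of the hard family

*Proof of Lemma 2.* Let $\Psi_A(v)=\frac12\chi(\|v\|^2)v^\top Av$, which is supported in the unit ball. By the product and chain rules, its second and third derivatives have operator norm at most $C_0\|A\|$, with $C_0$ independent of the dimension.

We have $\psi_j(\theta)=\kappa r^3\Psi_{A_j}((\theta-o_j)/r)$, and the supports are disjoint. So $\psi=\sum_j\psi_j$ satisfies $\|\nabla^2\psi\|\le C_0\kappa r$ and $\|\nabla^3\psi\|\le C_0\kappa$. The choice $\kappa=\min\{\rho,L/(2s_*)\}/C_0$ gives the required Hessian bounds. Since $A_je=0$, both $\psi_j$ and $\nabla\psi_j$ vanish on $\mathbb Re$. In particular, $\nabla\mathcal L(0)=-Ge$.

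*The JC trajectory.* Put $q=1-\eta\mu$. The hypotheses make $K$ large, so $q\ge\frac12$ and $q^K\asymp1$. Then
$$x_k=\tfrac G\mu(1-q^k)e,\qquad x_{k+1}-x_k=h_ke,\qquad h_k=\eta Gq^k\asymp\eta .$$
Also $\|x_K\|\ge s_*$ and $\nabla\mathcal L(x_K)=-Gq^Ke$. Along the line,
$$\nabla^2\psi_j(x_k)=\kappa r\chi_{jk}A_j,\qquad\chi_{jk}=\chi(\|x_k-o_j\|^2/r^2).$$

*The GS trajectory.* Let $z_k=y_k-x_k$ and $\delta_k=y_{k+1}-y_k$. Appendix A.2, applied with $R$ blocks, gives $\delta_k=O(\eta)$. The function $\mathcal L-\psi$ is separable, so
$$z_{k+1}=qz_k-\eta\gamma_k,\qquad\gamma_k=\nabla\psi(y_k)+\Gamma^\psi(y_k,\delta_k).$$
Lemma 1 with $L'=O(r)$ gives $\|\gamma_k\|\le Cr\|z_k\|+C\Lambda_Rr\eta$. By Grönwall's inequality, $z_k$ and $\gamma_k$ are $O(\Lambda_Rr\eta)$. Therefore $\delta_k-h_ke=z_{k+1}-z_k=O(\Lambda_Rr\eta^2)$.

Since $\nabla\psi(x_k)=0$ and $\nabla^2\psi(x_k)e=0$, we have $e^\top\nabla\psi(y_k)=O(\|z_k\|^2)$. Together with the Lipschitz bound of Lemma 1, this yields
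$$e^\top\gamma_k=e^\top\Gamma^\psi(x_k,h_ke)+O(\Lambda_R^2r\eta^2).$$
Now $\Delta\mathcal L^K=-Gq^Ke^\top z_K+O(\|z_K\|^2)$. Unrolling the recursion for $z_K$ gives
$$Y=G\sum_{j=1}^m\sum_{k<K}q^{2K-1-k}\,e^\top\Gamma^{\psi_j}(x_k,h_ke)+O(\Lambda_R^2r\eta). \tag{B.1}$$

*Extracting the traces.* Move from $x_k$ to $x_{k+1}$ one coordinate at a time, and apply Taylor's theorem to each move. For some points $\xi_i$ within distance $h_k$ of $x_k$,
$$0=\psi_j(x_{k+1})-\psi_j(x_k)=h_k\,e^\top\Gamma^{\psi_j}(x_k,h_ke)+\frac{h_k^2}{2R}\sum_{i=1}^R\partial_{ii}\psi_j(\xi_i).$$
Replacing each $\xi_i$ by $x_k$ gives
$$e^\top\Gamma^{\psi_j}(x_k,h_ke)=-\frac{\kappa rh_k\chi_{jk}}{2R}\operatorname{tr}A_j+O(\eta^2\|A_j\|). \tag{B.2}$$
The remainder is the difference of two linear functionals of $A_j$, so it is linear. It vanishes unless $\|x_k-o_j\|\le r+h_k$, which holds for $O(r/\eta)$ indices $k$. Its total contribution to (B.1) defines $\lambda_j(A_j)=O(r\eta\|A_j\|)$.

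The main term of (B.2) gives the first sum in (2), with
$$\omega_j=\tfrac12\kappa G^2q^{2K-1}m^2r\,\eta\sum_{k<K}\chi_{jk}.$$
The JC iterates cross each ball in steps of length $\asymp\eta$, and $m\le cK$. Hence $\eta\sum_k\chi_{jk}\asymp r\asymp1/m$, and $\omega_j\asymp1$. ∎

### B.2 A direct-sum bound for adaptive products

A predictor may distribute its queries among the $m$ matrices as it likes. The next lemma shows that no distribution of a small budget reveals the sign of their total trace.

A GOE matrix is symmetric, with independent centered Gaussian entries of variance $2$ on the diagonal and $1$ above it. Let $W_1,\dots,W_m$ be independent $D\times D$ GOE matrices. For $0<\beta<1$, define
$$\mathcal E_j=\{\|W_j\|\le3\sqrt D/\beta\},\quad\bar W_j=W_j\mathbf 1_{\mathcal E_j},\quad Z_j=\frac{\operatorname{tr}W_j}{\sqrt{2D}},\quad X_j=Z_j\mathbf 1_{\mathcal E_j}.$$
Each $Z_j$ is standard normal, and each $X_j$ is symmetric. A $D\times D$ matrix $M$ of independent standard normals satisfies $\mathbb E\|M\|\le2\sqrt D$ (Davidson and Szarek, 2001). Since $(M+M^\top)/\sqrt2$ is GOE, Markov's inequality gives $\Pr(\mathcal E_j^c)\le\beta$.

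**Lemma 5.** Suppose a deterministic algorithm makes at most $\beta mD$ adaptive queries $(j,v)\mapsto\bar W_jv$ and outputs $\sigma\in\{\pm1\}$. For all weights $0\le\omega_j\le\omega_+$,
$$\Big|\mathbb E\Big[\sigma\sum_j\omega_jX_j\Big]\Big|\le2\beta^{1/6}\omega_+\sqrt m .$$

*Proof.* *Step 1: one untruncated matrix.* Consider an algorithm that has independent side information, queries one GOE matrix $W$, and outputs a sign $\sigma'$. By Gram–Schmidt, we may replace its queries by orthonormal vectors $v_1,\dots,v_\tau$, where $\tau\le D$ is the dimension of their span. After it stops, continue querying until the $v_i$ form a basis.

Condition on the side information and the first $i-1$ answers. The compression of $W$ to $\{v_1,\dots,v_{i-1}\}^\perp$ is then GOE. This follows by induction. Rotational invariance lets us take $v_i$ as the first basis vector of that subspace, and the answer exposes only the first row and column of the compression.

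So $\zeta_i=v_i^\top Wv_i$ is conditionally $\mathcal N(0,2)$. The event $\{\tau<i\}$ and the variable $\sigma'\mathbf 1_{\{\tau<i\}}$ are determined before $\zeta_i$ is revealed. Since $\operatorname{tr}W=\sum_i\zeta_i$, orthogonality of martingale increments gives
$$\mathbb E[\sigma'\operatorname{tr}W]=\mathbb E\Big[\sigma'\sum_{i\le\tau}\zeta_i\Big]\le\sqrt{2\,\mathbb E\tau}. \tag{B.3}$$

*Step 2: truncation.* Let $\mathcal T$ be the transcript of the given algorithm, and let $n_j$ count its queries to $\bar W_j$. Put $\xi_j=\mathbb E[X_j\mid\mathcal T]$. Then $\operatorname{sign}\xi_j$ is a Borel function of the transcript.

Rerun the algorithm with $W_j$ in place of $\bar W_j$, treating the other matrices as side information. Let $\sigma'$ be the same function of the new transcript. The two runs coincide on $\mathcal E_j$, so $\mathbb E\tau\le\mathbb En_j+\beta D$. By (B.3) and Cauchy–Schwarz,
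$$\mathbb E|\xi_j|=\mathbb E[\sigma'Z_j\mathbf 1_{\mathcal E_j}]\le\sqrt{\mathbb En_j/D+\beta}+\sqrt\beta .$$
Since $\sum_jn_j\le\beta mD$, concavity gives $\frac1m\sum_j\mathbb E|\xi_j|\le3\sqrt\beta$.

Hölder's inequality gives $\mathbb E\xi_j^2\le(\mathbb E|\xi_j|)^{2/3}(\mathbb E\xi_j^4)^{1/3}$, and Jensen's gives $\mathbb E\xi_j^4\le3$. Using concavity again, we obtain $\sum_j\mathbb E\xi_j^2\le3\beta^{1/3}m$.

*Step 3: orthogonality.* The matrices are conditionally independent given $\mathcal T$. Indeed, given the past, the next answer is a function of one specified matrix, and conditioning on it preserves a product law. For $i\ne j$ we therefore have $\mathbb E[\xi_i\xi_j]=\mathbb E[X_iX_j]=0$. Hence
$$\Big|\mathbb E\Big[\sigma\sum_j\omega_jX_j\Big]\Big|=\Big|\mathbb E\Big[\sigma\sum_j\omega_j\xi_j\Big]\Big|\le\omega_+\big(3\beta^{1/3}m\big)^{1/2}.\qquad∎$$

### B.3 From products to predictors

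**Lemma 6.** There are constants $c_1,\beta>0$ for which the following holds. Consider a predictor that has margin $\varepsilon$ on the family (1) and accesses it through products $(j,v)\mapsto A_jv$.

(a) If it is deterministic, $\max\{m,\Lambda_R^2\}\le c_1K$ and $\varepsilon\le c_1/m$, it needs more than $m(R-1)/2$ products.

(b) If it is randomized, $mR\Lambda_R^2\le c_1K$ and $\varepsilon\le c_1/(Rm^{3/2})$, it needs more than $\beta m(R-1)$ products.

*Proof.* (a) Suppose it uses at most $m(R-1)/2$ products, and run it with every $A_j=0$. Let $\Pi_j$ project onto the orthogonal complement of $e$ and of the vectors submitted to $A_j$. Then
$$\sum_j\operatorname{tr}\Pi_j\ge m(R-1)/2\ge mR/4 .$$
The inputs $(\Pi_j)_j$ and $(-\Pi_j)_j$ produce the same transcript. Their main terms in (2) have opposite signs and magnitude at least $\omega_-/(4m)$. The other terms are $O(c_1/m)$. For small $c_1$, both inputs satisfy $|Y|\ge\varepsilon$ and have opposite winners, so the predictor fails on one of them.

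(b) Identify $e^\perp$ with $\mathbb R^D$, where $D=R-1$, and take $A_j=\beta\bar W_j/(3\sqrt D)$. Then $\|A_j\|\le1$, and (2) becomes
$$Y=-\alpha X+\zeta,\qquad X=\sum_j\omega_jX_j,\qquad\alpha=\frac{\sqrt2\beta}{3m^2R}.$$
The variables $\lambda_j(A_j)$ are independent and symmetric. Hence
$$\mathbb E|\zeta|\le\frac{C}{\sqrt m\,K}+\frac{C\Lambda_R^2}{mK}\le\frac{2Cc_1}{Rm^{3/2}} .$$
The variables $Z_j-X_j$ are also independent and symmetric, with second moments at most $\sqrt{3\beta}$. Comparing $X$ with the Gaussian $\sum_j\omega_jZ_j$ gives
$$\mathbb E|X|\ge\big(\sqrt{2/\pi}\,\omega_--(3\beta)^{1/4}\omega_+\big)\sqrt m .$$
Fix $\beta$ so small that this is at least $\omega_-\sqrt m/2$ and that $2\beta^{1/6}\omega_+\le\omega_-/12$. Put $\nu=\alpha\omega_-\sqrt m\asymp1/(Rm^{3/2})$.

Suppose the predictor uses at most $\beta mD$ products and outputs $\sigma$. Applying Lemma 5 for each value of its random seed gives
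$$\mathbb E[\sigma Y]\le\nu/12+\mathbb E|\zeta|.$$
On a fixed input with $|Y|\ge\varepsilon$, correctness gives $\mathbb E_{\rm seed}[\sigma Y]\ge|Y|/3$. On any other input, $\sigma Y\ge|Y|/3-4\varepsilon/3$. Therefore
$$\mathbb E[\sigma Y]\ge\nu/6-\mathbb E|\zeta|/3-4\varepsilon/3 .$$
The two bounds imply $\nu\le16(\mathbb E|\zeta|+\varepsilon)$, which is false for small $c_1$. ∎

*Proof of the lower bounds in Theorems 1–3.* A value-and-gradient query in the support of $\psi_j$ can be answered from the single product $A_j(\theta-o_j)$. Other queries need no product. So Lemma 6 applies.

For Theorem 1, use part (a) with $R=N$ and $m=\lfloor c_1\min\{1/\varepsilon,K\}\rfloor$.

For Theorem 2, take $R=\min\{N,\lfloor c_1/\varepsilon\rfloor\}\ge2$ and $m=\lfloor(c_1/(\varepsilon R))^{2/3}\rfloor\ge1$. Then $mR\le Rm^{3/2}\le c_1/\varepsilon\le c_1K/\Lambda^2$. Part (b) gives $Q_{\rm ran}=\Omega(mR)=\Omega(R^{1/3}\varepsilon^{-2/3})$.

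For Theorem 3, take $R=2$, using the two blocks of some pair in $\mathcal S$. On these blocks the scheme acts as GS. Since $e^\perp$ is one-dimensional, one product reveals all of $A_j$, and hence every derivative at the query point. Use part (a) with $m=\lfloor c_1\min\{1/\varepsilon,K\}\rfloor$. Use part (b) with $m=\lfloor\min\{(c_1/(2\varepsilon))^{2/3},c_1K/2\}\rfloor$. ∎

## C The Deterministic Predictor

*Proof of the upper bound in Theorem 1.* Running both methods costs $O(NK)$. It therefore suffices to estimate $Y$ with error $O(1/m)$ from $O(mN)$ queries, for every integer $m\ge1$.

Let $[k]_n$ be the largest multiple of $\lceil K/n\rceil$ not exceeding $k$. For $0\le k<K$ it takes at most $n$ values, and $k-[k]_n<K/n$. Abbreviate $k'=[k]_{mN}$. The sequences $\hat x_k,\hat y_k,\hat w_k$ below start at zero.

*Step 1: the trajectories.* Compute
$$\hat x_{k+1}=\hat x_k-\eta\nabla\mathcal L(\hat x_{k'}),\qquad\hat y_{k+1}=\hat y_k-\eta\hat v_k,\qquad\hat v_k=\nabla\mathcal L(\hat y_{k'})-\eta\,b(\hat y_{[k]_m}).$$
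One evaluation of $b$ costs $O(N)$, so this step costs $O(mN)$. Since $\eta\|b\|\le\|\nabla\mathcal L\|$, these sequences also stay in $\mathcal B$. With $v_k=\tilde g(y_k)$, the Lipschitz bounds of Appendix A.2 give
$$\|\hat v_k-v_k\|\le C\max_{l\le k}\|\hat y_l-y_l\|+\frac C{mN}+\frac{C\eta\Lambda}m .$$
We have $\Lambda\le N$ and $\eta\Lambda^2=O(1)$. By Grönwall's inequality, $\hat y_k-y_k$ and $\hat v_k-v_k$ are $O(1/(m\Lambda))$. The same argument gives this bound for $\hat x_k-x_k$.

*Step 2: the forcing term.* Put $m_\ell=\lceil m2^{(\Lambda-\ell)/2}\rceil$ and
$$\hat b_k=\sum_{\ell<\Lambda}b_\ell\big(\hat y_{[k]_{m_\ell}},\hat v_{[k]_{m_\ell}}\big).$$
Computing these for all $k$ costs $\sum_\ell m_\ell2^{\ell+1}=O(mN)$. The sequences $y_k$ and $v_k$ have $O(\eta)$ increments, and each $b_\ell$ is $O(1)$-Lipschitz. Hence
$$\|\hat b_k-b(y_k)\|\le C\sum_{\ell<\Lambda}\Big(\frac1{m_\ell}+\frac1{m\Lambda}\Big)=O(1/m).$$

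*Step 3: the gap.* Compute $\hat w_{k+1}=\hat w_k+\eta[\hat b_k-J(\hat x_{k'},\hat w_{k'})]$, again with $O(mN)$ queries. By (A.2), Step 1 and the Lipschitz bounds on $J$,
$$\|J(\hat x_{k'},\hat w_{k'})-J(x_k,w_k)\|\le L\|\hat w_{k'}-w_{k'}\|+O(1/m).$$
Comparison with (A.1) and Grönwall's inequality give $\hat w_K-w_K=O(1/m)$.

Output $F(\hat x_K,\hat w_K)$. On the segment joining this argument to $(x_K,w_K)$, we have $\nabla_xF=O(\Lambda)$ and $\nabla_wF=O(1)$. The error is therefore $O(1/m)$. ∎

## D The Randomized Predictors

### D.1 Skipping iterations

The next lemma is a discrete form of the randomized Runge–Kutta method (see Kruse and Wu, 2017). We prove it in the form that we need.

**Lemma 7.** Let $u_{k+1}=u_k+\eta V_k(u_k)$ for $0\le k<K$, with $u_0$ known. Suppose that, on a known ball containing all $u_k$,
$$\|V_k(u)\|\le B,\qquad\|V_k(u)-V_l(u')\|\le B\big(\|u-u'\|+\eta|k-l|\big).$$
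From $2n$ evaluations of the maps $V_k$, each accurate to $n^{-2}$, one can compute a random sequence $\hat u_k$ with $\hat u_0=u_0$ and
$$\max_k\big(\mathbb E\|\hat u_k-u_k\|^2\big)^{1/2}=O(n^{-3/2}).$$
For every value of the random seed, $\hat u_{k+1}-\hat u_k=O(\eta)$ and $\hat u_k-u_k=O(1/n)$. The constants depend only on $B$ and $T$.

*Proof.* Composing $V_k$ with the projection onto the ball makes the hypotheses global. If $n\ge K$, run the recursion. Otherwise put $k_j=\lfloor jK/n\rfloor$ and $h_j=\eta(k_{j+1}-k_j)\le2T/n$. Draw independent uniform integers $\tau_j\in[k_j,k_{j+1})$, and set
$$\hat u_{k_{j+1}}=\hat u_{k_j}+h_jV_{\tau_j}\big(\hat u_{k_j}+\eta(\tau_j-k_j)V_{k_j}(\hat u_{k_j})\big).$$
Interpolate linearly between these indices. The increments are then $O(\eta)$.

The sequence $V_k(u_k)$ has $O(\eta)$ increments. Writing $d_j=\hat u_{k_j}-u_{k_j}$, the argument of $V_{\tau_j}$ is therefore within $O(\|d_j\|+n^{-2})$ of $u_{\tau_j}$. Thus
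$$d_{j+1}=d_j+\xi_j+O(\|d_j\|/n+n^{-3}),\qquad\xi_j=h_jV_{\tau_j}(u_{\tau_j})-\eta\sum_{k_j\le k<k_{j+1}}V_k(u_k).$$
The $\xi_j$ are independent, centered and $O(n^{-2})$. Their partial sums are always $O(1/n)$, and are $O(n^{-3/2})$ in $L^2$. Grönwall's inequality transfers both bounds to $d_j$. Interpolation adds $O(n^{-2})$. ∎

*Proof of the upper bounds in Theorem 3.* Induction along an order compatible with $\mathcal S$ shows that $\|\tilde g\|=O_N(\|\nabla\mathcal L\|)$ and that $\tilde g$ is $O_N(1)$-Lipschitz. So both trajectories are $O_N(1)$. The $i$th block of $b(\theta)$ is the $i$th block of
$$\int_0^1\nabla^2\mathcal L\big(\theta-t\eta P_{\mathcal S(i)}\tilde g(\theta)\big)P_{\mathcal S(i)}\tilde g(\theta)\,dt .$$
Hence $b$ is bounded and Lipschitz on bounded sets, uniformly in $\eta\le T$. By (A.1), $w_k=O_N(1)$.

Apply Lemma 7 to $u_k=(x_k,w_k)$ with
$$V(x,w)=\big(-\nabla\mathcal L(x),\;b(x+\eta w)-J(x,w)\big).$$
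One evaluation costs $O(N)$ queries. Since $F$ is uniformly Lipschitz on bounded sets, $F(\hat u_K)$ estimates $Y$ with error $O_N(1/n)$ for any fixed seed, and with $L^2$ error $O_N(n^{-3/2})$. Choose $n\asymp_N1/\varepsilon$ in the first case. In the second, choose $n\asymp_N\varepsilon^{-2/3}$ and apply Chebyshev's inequality. Running both methods gives the alternative bound $O_N(K)$. ∎

### D.2 The adjoint formula

*Proof of Lemma 3.* Lemma 1 gives $b(y_k)=\operatorname{tril}(\nabla^2\mathcal L(y_k))\tilde g(y_k)+O(\Lambda\eta)$. By Appendix A.2, both $y_k-x_k$ and $\tilde g(y_k)-g_k$ are $O(\Lambda\eta)$. Therefore
$$b(y_k)=(\operatorname{tril}H_k)g_k+O(\Lambda^2\eta).$$
By (A.2), $J(x_k,w_k)=H_kw_k+O(\Lambda^2\eta)$ and $Y=g_K^\top w_K+O(\Lambda^2\eta)$. Multiplying the recursion in (A.1) by $p_{k+1}=O(1)$ gives
$$p_{k+1}^\top w_{k+1}=p_k^\top w_k+\eta\,p_{k+1}^\top(\operatorname{tril}H_k)g_k+O(\Lambda^2\eta^2).$$
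Sum over $k$ and use $w_0=0$. ∎

### D.3 Sampling cross-curvature

*Proof of Lemma 4.* By homogeneity, assume $\|p\|=\|g\|=1$. The target is the Frobenius inner product $\langle B,H\rangle$, where $B=\sum_{i>j}P_ip\,g^\top P_j$. This matrix is known and has rank at most $N$.

We first show that its singular values satisfy $\sigma_j\le4/j$. This is the rank-one case of the classical weak-type bound for triangular truncation.

Give block $i$ the weight $\|P_ip\|^2+\|P_ig\|^2$, so that the total weight is $2$. Fix an integer $k\ge1$. Mark each block at which the integer part of $k$ times the cumulative weight increases. At most $2k$ blocks are marked, and each unmarked run has weight below $1/k$. The marked singletons and the unmarked runs form at most $4k+1$ intervals.

The pairs $i>j$ in different intervals contribute a matrix of rank at most $4k$ to $B$. The rest is block diagonal over the intervals. It vanishes on singletons and has norm at most $\|P_Ip\|\|P_Ig\|\le1/(2k)$ on a run $I$. Thus $\sigma_{4k+1}\le1/(2k)$. Together with $\sigma_1\le\|B\|_F\le1$, this proves $\sigma_j\le4/j$.

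Now write $B=\sum_j\sigma_ju_jv_j^\top$. Compute $\sum_{j\le a}\sigma_ju_j^\top Hv_j$ with at most $a$ products. If $a\ge N$, this is the exact value. Otherwise add the average of $a$ independent copies of
$$\Big(\sum_{i>a}s_iu_i\Big)^{\!\top}H\Big(\sum_{j>a}s_j\sigma_jv_j\Big),$$
where the $s_j$ are independent uniform signs. Each copy costs one product and equals $s^\top Ms$, with $M_{ij}=\sigma_ju_i^\top Hv_j$. Its mean is $\operatorname{tr}M$, which is the missing part of $\langle B,H\rangle$. Its variance is at most
$$2\|M\|_F^2\le2\|H\|^2\sum_{j>a}\sigma_j^2\le32\|H\|^2/a .$$
Averaging divides this by $a$. ∎

### D.4 Multilevel summation

*Proof of the upper bound in Theorem 2.* For a large constant $C_2$, put
$$R=\min\{N,\lceil C_2/\varepsilon\rceil\},\qquad m=\big\lceil(C_2/(\varepsilon R))^{2/3}\big\rceil,\qquad n=mR .$$
Then $Rm^{3/2}\ge C_2/\varepsilon$ and $n=O(\min\{1/\varepsilon,N^{1/3}\varepsilon^{-2/3}\})$. Either $R=N$ or $m=1$. Since $\Lambda^2\le2N$ and $\Lambda^2\le1/\varepsilon$, we also have $\Lambda^2\le2R$.

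The Hessian is Lipschitz, so a finite difference of two gradients gives a Hessian–vector product to any prescribed accuracy. Lemma 7 tolerates such errors in Step 1. In Step 2 the products are nonadaptive and enter the output linearly with known coefficients. Their total error can be made smaller than $1/K$, so we treat them as exact.

*Step 1: reduction to an integral.* Apply Lemma 7 to JC to obtain $\hat x_k$. Conditionally on this sequence, apply it backward in time to
$$\bar p_K=\nabla\mathcal L(\hat x_K),\qquad\bar p_k=\big(I-\eta\nabla^2\mathcal L(\hat x_k)\big)\bar p_{k+1},$$
and call the result $\hat p_k$. The hypotheses hold because $\hat x_k$ has $O(\eta)$ increments. Both applications cost $O(n)$ queries. Grönwall's inequality gives
$$\|\bar p_k-p_k\|\le C\Big(\|\hat x_K-x_K\|+\eta\sum_{l<K}\|\hat x_l-x_l\|\Big).$$
Hence $\hat x_k-x_k$ and $\hat p_k-p_k$ are $O(n^{-3/2})$ in $L^2$.

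Interpolate linearly at the times $k/K$ to obtain curves $\hat x(t)$ and $\hat p(t)$ on $[0,1]$. Define
$$\hat g(t)=\nabla\mathcal L(\hat x(t)),\qquad\hat H(t)=\nabla^2\mathcal L(\hat x(t)),\qquad\phi(t)=\hat p(t)^\top\big(\operatorname{tril}\hat H(t)\big)\hat g(t).$$
For every seed, $\hat p$, $\hat g$ and $\hat H$ have size and Lipschitz constant $O(1)$. So $\phi$ is $O(\Lambda)$-Lipschitz. Lemmas 1 and 3 give
$$\Big\|Y-T\int_0^1\phi\Big\|_{L^2}=O\big(\Lambda n^{-3/2}+\Lambda^2/K\big). \tag{D.1}$$

*Step 2: estimating the integral.* Condition on the curves. Changing one factor at a time writes $\phi(t)-\phi(s)$ as a sum of three forms $p^\top(\operatorname{tril}H)g$, each with $\|p\|\|g\|\|H\|=O(|t-s|)$. Lemma 4 with parameter $a$ therefore estimates this increment without bias. It uses $O(a)$ queries and has variance $O(|t-s|^2/a^2)$.

Let $h_\ell=1/(m2^\ell)$ and $\mathcal G_\ell=h_\ell\mathbb Z\cap[0,1)$. Put $\ell_*=\lceil\log_2R\rceil$ and $h_*=h_{\ell_*}$. With $U$ uniform on $[0,1]$, telescoping the left Riemann sums gives
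$$\int_0^1\phi=h_0\sum_{t\in\mathcal G_0}\phi(t)+\sum_{\ell=1}^{\ell_*}h_\ell\sum_{t\in\mathcal G_\ell\setminus\mathcal G_{\ell-1}}\big[\phi(t)-\phi(t-h_\ell)\big]+h_*\sum_{t\in\mathcal G_{\ell_*}}\mathbb E_U\big[\phi(t+h_*U)-\phi(t)\big].$$
Estimate every summand independently by Lemma 4, as follows.

- In the first sum use $a=R$. The cost is $O(mR)$. The variance is zero if $R=N$, and $O(R^{-2})$ if $m=1$.
- At level $\ell$ use $a_\ell=\lceil R2^{-5\ell/4}\rceil$. The cost is $O(mR2^{-\ell/4}+m2^\ell)$. The variance is $O(h_\ell^3/a_\ell^2)=O(m^{-3}R^{-2}2^{-\ell/2})$.
- In the last sum draw a new $U$ for each $t$ and use $a=1$. The cost is $O(mR)$. Each increment estimate has second moment $O(\Lambda^2h_*^2)$, so the variance is $O(\Lambda^2h_*^3)=O(\Lambda^2n^{-3})$.

The resulting estimate is unbiased, and the costs sum to $O(n)$. Since $\Lambda^2\le2R$, the variances sum to $O(m^{-3}R^{-2})$. By (D.1), $T$ times this estimate approximates $Y$ with $L^2$ error
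$$O\Big(\frac1{Rm^{3/2}}+\frac{\Lambda^2}K\Big),$$
where the constant does not depend on $C_2$. The error is at most $\varepsilon/2$ when $C_2$ and the constant $C$ in Theorem 2 are large. By Chebyshev's inequality, the estimate is within less than $\varepsilon$ of $Y$ with probability at least $3/4$. ∎
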